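# A sub-Gaussian barrier to steering open-loop Nash equilibria by population-blind terminal costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines where a large population of linear agents, coupled through their mean, can be steered by a terminal cost on each agent's own state. Chen, Georgiou and Pavon showed that such a cost can make an arbitrary target a mean-field equilibrium. We show that the exact open-loop Nash equilibria of the $N$-agent game obey a sharp restriction. We assume a symmetric coupling, which includes all scalar systems, and smooth costs that have bounded derivatives and do not depend on $N$. A target of finite entropy and variance can then be approached as $N\to\infty$ if and only if its Schrödinger coupling satisfies an explicit entropy inequality. For scalar agents that attract one another and start at a common point, this means that the target is sub-Gaussian with a specified constant. We also find the least multiple of the population mean that must be subtracted in the cost to remove the barrier, and we answer a question of those authors on uniqueness of the mean-field equilibrium.

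## I. Introduction

A designer who cannot command a large group of agents may still guide it by charging each agent according to where it ends up. The simplest such charge depends only on the agent's own terminal state. We call it *population-blind*. Mean-field game (MFG) theory suggests choosing the charge so that the desired distribution is self-consistent. However, a self-consistent distribution gives only an approximate equilibrium for finitely many agents, and the exact equilibrium may lie elsewhere.

MFG theory originates in [2], [3]. Prescribing the terminal distribution is the planning problem of Lions, see [4]. Chen, Georgiou and Pavon [1] solved it for linear agents coupled through their mean, using Schrödinger bridges, and concluded that the map from terminal costs to terminal distributions is onto. Their cost depends on the population mean. At the end of their Section III they observe that a population-blind cost also produces the desired equilibrium, and they leave open whether the dependence is needed for uniqueness. Later work treats rank-based rewards [5], path-dependent incentives [6] and kinetic models with nonlinear interaction [7], again by constructing mean-field equilibria.

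A separate literature asks which mean-field equilibria are limits of exact ones. Selection of the minimizers of a potential is known for particular models [8], [9], for a linear-quadratic class [10], and for submodular games with generic initial data [11]; see also [12]. The closest method to ours is that of Cecchin and Dianetti [10]. From them we take the idea of reading the open-loop Nash conditions as the optimality conditions of an auxiliary control problem. Their reduction is to the empirical mean, and uses costs that are quadratic in the agent's own state. We need general nonconvex costs, interaction in the drift and degenerate noise.

Our goal is to find the set of limits as the cost varies. For symmetric couplings, Theorem 3 describes it by an entropy inequality and identifies the optimal steering error for every target. To illustrate, let scalar agents start at the origin and be attracted to their average at rate $a>0$. According to [1], the shape of the target is no obstacle. For exact open-loop equilibria and the smooth population-blind costs specified below, a target of finite entropy and variance can be approached precisely when it is sub-Gaussian with variance proxy $(1+e^{-a})/a$. The mechanism resembles the nonequivalence of ensembles in statistical mechanics [13]: a linear perturbation cannot expose a point where a free energy lies above its convex envelope.

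Section II formulates the problem and Section III solves it. Section IV derives the sub-Gaussian form of the condition and a sharp variance bound. Section V treats Gaussian marginals. Section VI answers the uniqueness question without any symmetry assumption. An example and concluding remarks follow in Sections VII and VIII.

## II. Problem formulation

We use the model of [1],

$$dx_i=Ax_i\,dt+\frac1{N-1}\sum_{j\ne i}\bar Ax_j\,dt+Bu_i\,dt+B\,dw_i,\qquad i=1,\dots,N. \tag{1}$$

The matrices are continuous functions of $t\in[0,1]$. The initial states and the standard Brownian motions $w_i$ are independent. Each $x_i(0)$ has law $\rho_0$, which has finite second moments and may be a point mass. Let $\Phi$ and $\bar\Phi$ be the transition matrices of $A$ and $A+\bar A$. Put $\Phi_{10}=\Phi(1,0)$ and

$$b(t)=\Phi(1,t)B(t),\qquad M=\int_0^1bb'\,dt,\qquad \bar M=\int_0^1\bar\Phi(1,t)B(t)b(t)'\,dt .$$

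As in [1], both Gramians are assumed invertible.

Write $\bar x=\frac1N\sum_i x_i$, and likewise for other averages. Agent $i$ minimizes

$$J_i=\mathbb E\Big\{\int_0^1\tfrac12\|u_i\|^2dt+g\big(x_i(1)-\vartheta\bar x(1)\big)\Big\}. \tag{2}$$

Here $\vartheta<1$ is fixed, and $\vartheta=0$ is the population-blind case. The cost constructed in [1] corresponds to $\vartheta=1$ with an added linear term. The designer chooses $g$, independently of $N$, from the class $\mathcal G$ of smooth functions whose derivatives of every positive order are bounded. No limit is placed on the size of these bounds. The answer will involve the matrices

$$K=(1-\vartheta)\bar M,\qquad \Gamma=M^{-1}-K^{-1}. \tag{3}$$

Strategies are square-integrable processes, progressively measurable for the filtration $(\mathcal F_t)$ generated by all initial states and noises. An *open-loop Nash equilibrium* is a profile in which no agent can lower its cost while the other control processes are held fixed. We denote by $\mu^N$ the empirical distribution of the $x_i(1)$ in equilibrium.

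Except in Section VI, we impose the following symmetry.

**Assumption S.** There is a continuous family of mutually commuting symmetric matrices $a(s)$ such that $\bar A(s)\Phi(s,t)B(t)=\Phi(s,t)B(t)a(s)$ for $t\le s$.

This holds for arbitrary $(A,B)$ when $\bar A(t)$ is a multiple of the identity, and hence for all scalar systems. It also holds when $B=I$ and $A,\bar A$ are constant commuting matrices with $\bar A$ symmetric.

Let $\mathcal P_1$ be the set of laws on $\mathbb R^n$ with finite first moment, with the Wasserstein distance $W_1$. A law is *regular* if it has finite second moments and a density of finite entropy.

**Problem 1.** Given $\rho_1\in\mathcal P_1$, determine

$$\operatorname{err}(\rho_1)=\inf_{g\in\mathcal G}\ \limsup_{N\to\infty}\ \mathbb E\,W_1(\mu^N,\rho_1).$$

In particular, decide whether $\rho_1$ is *reachable*, meaning that $\operatorname{err}(\rho_1)=0$.

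Theorem 1 will show that $\mu^N$ is well defined for large $N$. Subtracting $\bar\Phi(t,0)\mathbb Ex_1(0)$ from all states preserves (1) and translates $g$ and $\rho_1$. We therefore take $\rho_0$ to have mean zero.

## III. General approach and solution

We first describe the candidate set of targets. We then show that equilibria converge to minimizers of a free energy, and finally determine which laws can be singled out as minimizers. Constants $c,C>0$, and those in $O(\cdot)$, do not depend on $N$.

### A. An entropy inequality

Let $H$ denote relative entropy. Let $\mathcal C$ be the set of laws $\pi$ of pairs $(x,y)$ with $x\sim\rho_0$ and $y$ integrable, with the metric $W_1$. We write $\pi^x$ for the conditional law of $y$, $\pi_1$ for its law, and $m(\pi)$ for its mean. The prior $R\in\mathcal C$ is given by $R^x=\mathcal N(\Phi_{10}x,M)$. Throughout, $\xi=M^{-1}\Phi_{10}x$.

We use the following facts from [14, Theorems 1.3, 1.4 and Corollary 2.6]. For every $\nu$ there is exactly one coupling $\pi_\nu$ of $\rho_0$ and $\nu$ of the form

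$$\pi_\nu^x(dy)=e^{\xi\cdot y-\psi(\xi)}\sigma(dy),\qquad \psi(\zeta)=\log\int e^{\zeta\cdot y}\sigma(dy), \tag{4}$$

with $\sigma$ a measure equivalent to $\nu$. This *Schrödinger coupling* depends weakly continuously on $\nu$. If $\nu$ is regular, it minimizes $H(\cdot|R)$ among the couplings of $\rho_0$ and $\nu$, and the minimum is finite.

Define $\mathcal R$ as the set of $\nu\in\mathcal P_1$ such that

$$H(\pi|\pi_\nu)\ \ge\ \tfrac12\,d'\Gamma d\quad\text{for all }\pi\in\mathcal C,\qquad\text{where } d=m(\pi)-m(\pi_\nu). \tag{5}$$

This set is invariant under translations. Under Assumption S, the matrix $\Gamma$ is symmetric, as we will see in Section III-B.

**Proposition 1.** *Let $P\in\mathcal C$ and let $h$ be Lipschitz. If $\pi$ minimizes $H(\pi|P)+\int h\,d\pi_1-\frac12m(\pi)'\Gamma m(\pi)$ over $\mathcal C$, then $\pi^x\propto e^{\Gamma m(\pi)\cdot y-h(y)}P^x$, with a finite normalizing constant, for almost every $x$.*

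To see this, let $f=d\pi/dP$. We have $f>0$ $P$-almost everywhere, since otherwise the entropy along $(1-s)\pi+sP$ has slope $-\infty$ at $s=0$. Now vary along $(1+s\chi)\pi$, with $\chi$ bounded and $\int\chi\,d\pi^x=0$. This gives $\int\chi\,(\log f+h-\Gamma m(\pi)\cdot y)\,d\pi=0$. Hence the expression in parentheses is a function of $x$ alone, as claimed.

### B. The game with $N$ agents

Fix $g\in\mathcal G$. By Assumption S, the transition matrix of $A+\lambda\bar A$ from $t$ to $s$ maps $B(t)$ to $\Phi(s,t)B(t)\exp(\lambda\int_t^sa)$ for every scalar $\lambda$. This is checked by differentiating in $s$. Set

$$\alpha(t)=\exp\Big(-\frac1{N-1}\int_t^1a\Big),\qquad \kappa(t)=(1-\vartheta)\exp\int_t^1a,\qquad D=\Big(1-\frac1N\Big)\alpha+\frac1N\kappa .$$

These matrices commute and are uniformly bounded and uniformly positive definite. Both $\alpha$ and $D$ equal $I+O(1/N)$. Also $K=\int_0^1b\kappa b'\,dt$ is symmetric and positive definite.

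The deviations $x_i-\bar x$ have drift matrix $A-\bar A/(N-1)$, whose transition matrix we call $\Phi_N$. The average $\bar x$ has drift matrix $A+\bar A$. Define

$$y_i(t)=\Phi_N(1,t)\big(x_i(t)-\bar x(t)\big)+(1-\vartheta)\bar\Phi(1,t)\bar x(t),$$

so that $y_i(1)$ is the argument of $g$ in (2). Let $\mathsf P$ be the $N\times N$ matrix with all entries $1/N$, and use boldface for stacked vectors. Then

$$d\mathbf y=\mathbf b\mathbf L(\mathbf u\,dt+d\mathbf w),\qquad \mathbf b=I\otimes b,\quad \mathbf L=(I-\mathsf P)\otimes\alpha+\mathsf P\otimes\kappa. \tag{6}$$

The diagonal blocks of $\mathbf L$ equal $D$. If agent $i$ adds $v$ to its control, then $y_i$ changes by $\eta(t)=\int_0^tbDv\,ds$, and its cost changes by

$$\Delta J_i=\mathbb E\Big\{\int_0^1\big(u_i\cdot v+\tfrac12\|v\|^2\big)dt+g\big(y_i(1)+\eta(1)\big)-g\big(y_i(1)\big)\Big\}. \tag{7}$$

Every equilibrium therefore satisfies

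$$u_i=-Db'p_i,\qquad p_i(t)=\mathbb E\{\nabla g(y_i(1))\mid\mathcal F_t\}. \tag{8}$$

Put $\mathbf D=I\otimes D$, $\mathbf Q=\mathbf L\mathbf D^{-1}$ and $G(\mathbf y)=\sum_ig(y_i)$. The matrix $\mathbf Q$ is symmetric and uniformly positive definite. Consider the auxiliary cost

$$\mathcal J(\mathbf u)=\mathbb E\Big\{\int_0^1\tfrac12\,\mathbf u\cdot\mathbf Q\mathbf u\,dt+G(\mathbf y(1))\Big\}.$$

With $\boldsymbol\Sigma=\mathbf b\mathbf L^2\mathbf b'$ and $\mathbf S=\mathbf b\mathbf L\mathbf D\mathbf b'$, its Hamilton–Jacobi equation is

$$\partial_tV+\tfrac12\operatorname{tr}(\boldsymbol\Sigma\nabla^2V)-\tfrac12\nabla V\cdot\mathbf S\nabla V=0,\qquad V(1,\cdot)=G. \tag{9}$$

Note that $0\le\mathbf S\le C\boldsymbol\Sigma$.

**Proposition 2.** *Equation (9) has a classical solution whose space derivatives of every positive order are bounded. The blocks $\nabla_{y_i}V$ and $\nabla^2_{y_iy_i}V$ are bounded uniformly in $N$.*

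To prove this, first replace $\boldsymbol\Sigma$ by $\boldsymbol\Sigma+\epsilon I$. The equation is then uniformly parabolic with coefficients independent of $\mathbf y$. Duhamel's formula gives a solution with bounded derivatives on a time interval whose length, for fixed $N$ and $\epsilon$, depends only on $\sup\|\nabla V\|$. The gradient bound below continues it to $[0,1]$.

Let $\mathcal L=\partial_t+\frac12\operatorname{tr}((\boldsymbol\Sigma+\epsilon I)\nabla^2)-\mathbf S\nabla V\cdot\nabla$. The derivatives of $V$ along a unit vector $e$ satisfy

$$\mathcal LV_e=0,\qquad \mathcal LV_{ee}=\nabla V_e\cdot\mathbf S\nabla V_e,\qquad \mathcal L(V_e^2)=\nabla V_e\cdot(\boldsymbol\Sigma+\epsilon I)\nabla V_e .$$

Thus $\mathcal LV_{ee}\ge0$ and $\mathcal L(V_{ee}-CV_e^2)\le0$. The maximum principle yields

$$|V_e|\le\sup|G_e|,\qquad |V_{ee}|\le\sup|G_{ee}|+C\sup|G_e|^2 .$$

These bounds are independent of $\epsilon$. They are also independent of $N$ when $e$ lies in a single block.

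Applying $\mathcal L$ to a derivative of order $k\ge3$ gives products of the Hessian with derivatives of order $k$, plus products of derivatives of lower order. Induction and Gronwall's inequality therefore bound all higher derivatives independently of $\epsilon$. The equation bounds their time derivatives. The Arzelà–Ascoli theorem now lets $\epsilon\to0$, which proves the proposition.

By Itô's formula, every control satisfies

$$\mathcal J(\mathbf u)=\mathbb EV(0,\mathbf y(0))+\tfrac12\,\mathbb E\int_0^1\big\|\mathbf u+\mathbf D\mathbf b'\nabla V(t,\mathbf y)\big\|_{\mathbf Q}^2\,dt. \tag{10}$$

Hence $\mathcal J$ is minimized by the Lipschitz feedback

$$\mathbf u^\star=-\mathbf D\mathbf b'\nabla V(t,\mathbf y^\star). \tag{11}$$

*Every equilibrium equals $\mathbf u^\star$.* We use the decoupling argument of [15]. Suppose (8) holds, and let $\mathbf z=\nabla V(t,\mathbf y)-\mathbf p$. Differentiating (9) and applying Itô's formula gives

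$$\mathbf z(t)=-\mathbb E\Big\{\int_t^1\nabla^2V\,\mathbf S\,\mathbf z\,ds\ \Big|\ \mathcal F_t\Big\}.$$

Gronwall's inequality forces $\mathbf z=0$, so $\mathbf u=\mathbf u^\star$.

*The profile $\mathbf u^\star$ is an equilibrium for large $N$.* This needs proof because $g$ need not be convex. Given a deviation $v$ of agent $i$, perturb all the controls by $\mathbf v=\mathbf Q^{-1}(e_i\otimes v)$, where $e_i$ is the $i$th coordinate vector of $\mathbb R^N$. By (6), this changes $y_i$ by $\eta$ and leaves every other $y_j$ unchanged. The diagonal block of $\mathbf Q^{-1}$ is

$$r=D\big[(1-\tfrac1N)\alpha^{-1}+\tfrac1N\kappa^{-1}\big]=I+O(1/N).$$

Comparing with (7), we obtain

$$\Delta J_i=\mathcal J(\mathbf u^\star+\mathbf v)-\mathcal J(\mathbf u^\star)-\tfrac12\,\mathbb E\int_0^1v\cdot(r-I)v\,dt .$$

Keeping only the $i$th block in (10) shows that $\mathcal J(\mathbf u^\star+\mathbf v)-\mathcal J(\mathbf u^\star)\ge c\,\mathbb E\int_0^1\|f\|^2dt$, where

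$$f=rv+Db'\big[\nabla_{y_i}V(t,\mathbf y^\star+e_i\otimes\eta)-\nabla_{y_i}V(t,\mathbf y^\star)\big].$$

By Proposition 2, $\|v(t)\|\le C\|f(t)\|+C\int_0^t\|v\|\,ds$. Gronwall's inequality gives $\int_0^1\|v\|^2\le C\int_0^1\|f\|^2$. Consequently $\Delta J_i\ge(c-C/N)\,\mathbb E\int_0^1\|v\|^2dt$, and we arrive at the following.

**Theorem 1.** *Under Assumption S, for every $g\in\mathcal G$ and all sufficiently large $N$, the game (1)–(2) has exactly one open-loop Nash equilibrium. It is given by (11), it minimizes $\mathcal J$, and its controls $u_i^\star$ are bounded uniformly in $N$.*

### C. The large-population limit

On $\mathcal C$ define the free energies

$$F(\pi)=H(\pi|R)-\tfrac12m(\pi)'\Gamma m(\pi),\qquad F_g(\pi)=F(\pi)+\int g\,d\pi_1 .$$

Let $m=m(\pi)$ and let $\tilde\pi$ be the law of $(x,y-m)$. Since $\rho_0$ is centered, $H(\pi|R)=H(\tilde\pi|R)+\frac12m'M^{-1}m$. Therefore

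$$F(\pi)=H(\tilde\pi|R)+\tfrac12m'K^{-1}m\ \ge\ c\,H(\pi|R). \tag{12}$$

The entropy inequality gives $\int\|y\|^2d\pi\le C(1+H(\pi|R))$. It follows that $F$ and $F_g$ are lower semicontinuous with compact sublevel sets. In particular $F_g$ has minimizers.

Let $\pi_*$ be a minimizer and let $\nu$ be its $y$-marginal. This law is regular, since $H(\pi_*|R)<\infty$ and $R_1$ has a bounded density. By Proposition 1,

$$\pi_*^x\propto e^{\Gamma m(\pi_*)\cdot y-g(y)}R^x . \tag{13}$$

This has the form (4), so $\pi_*=\pi_\nu$. The logarithm of the normalizing constant is Lipschitz in $x$, hence integrable. Substitution gives, with $d$ as in (5),

$$F_g(\pi)-F_g(\pi_*)=H(\pi|\pi_\nu)-\tfrac12d'\Gamma d .$$

Thus $\nu\in\mathcal R$.

We now compare $\mathcal J/N$ with $F_g$ by a weak convergence argument of the kind used in [16]. For any controls that are bounded uniformly in $N$, put

$$\tilde u_i=u_i-\bar u,\qquad z_i=\Phi_{10}x_i(0)+\int_0^1b\,(\tilde u_i\,dt+dw_i),\qquad q=\int_0^1b\kappa\bar u\,dt .$$

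The averages of the initial states and of the noises are $O(N^{-1/2})$ in $L^2$. Hence (6) gives $\mathbb E\|y_i(1)-z_i-q\|=O(N^{-1/2})$, and

$$\frac{\mathcal J(\mathbf u)}N=\mathbb E\Big\{\frac1{2N}\sum_i\int_0^1\|\tilde u_i\|^2dt+\frac12\int_0^1\bar u\cdot\kappa\bar u\,dt+\frac1N\sum_ig(z_i+q)\Big\}+O(N^{-1/2}). \tag{14}$$

*Upper bound.* Let $\pi_*$ be a minimizer and $m=m(\pi_*)$. By (13), $\tilde\pi_*^x\propto e^{-h}R^x$, where $h(y)=g(y+m)+K^{-1}m\cdot y$ belongs to $\mathcal G$. Let $\varphi(t,\zeta)=\mathbb E\exp(-h(\zeta+\int_t^1b\,dw))$, and solve

$$d\zeta_i=b(v_i\,dt+dw_i),\qquad v_i=b'\nabla\log\varphi(t,\zeta_i),\qquad \zeta_i(0)=\Phi_{10}x_i(0).$$

This is the usual control representation of a Schrödinger bridge [17]. The $v_i$ are bounded, independent and identically distributed. By Girsanov's theorem, $(x_i(0),\zeta_i(1))\sim\tilde\pi_*$ and $\frac12\mathbb E\int_0^1\|v_i\|^2dt=H(\tilde\pi_*|R)$.

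The process $\nabla\log\varphi(t,\zeta_i)$ is a martingale. Its mean $p$ satisfies $Mp=\mathbb E\zeta_i(1)=0$, so $\mathbb Ev_i=0$. Use $u_i=v_i+b'K^{-1}m$ in (14). Then $\bar v\to0$ and $q\to m$ in $L^2$, and (12) gives

$$\limsup_{N\to\infty}\ \mathcal J(\mathbf u^\star)/N\le\min F_g. \tag{15}$$

*Lower bound.* Take $\mathbf u=\mathbf u^\star$. Let $P_N$ be the joint law of the pairs $(x_i(0),z_i)$, and let $\hat\pi^N$ be their empirical measure. Girsanov's theorem and contraction of entropy give

$$H(P_N|R^{\otimes N})\le\tfrac12\sum_i\mathbb E\int_0^1\|\tilde u_i\|^2dt .$$

The expected second moments of $\hat\pi^N$ are bounded, and so is $q$. Thus $(\hat\pi^N,q)$ is tight for $W_1$. Pass to a subsequence converging in law, and call the limit $(\hat\pi,\hat q)$. Since $\sum_i\tilde u_i=0$, the law of large numbers gives $\hat\pi\in\mathcal C$ and $m(\hat\pi)=0$ almost surely.

By the variational formula for entropy, there are bounded continuous functions $f_1=0,f_2,\dots$ with $\int e^{f_j}dR=1$ and $H(\pi|R)=\sup_j\int f_j\,d\pi$ for all $\pi$. Under $R^{\otimes N}$, the variable $\exp(N\max_{j\le k}\int f_j\,d\hat\pi^N)$ has mean at most $k$. The entropy inequality yields

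$$\mathbb E\max_{j\le k}\int f_j\,d\hat\pi^N\le\frac{H(P_N|R^{\otimes N})+\log k}{N}.$$

Let $N\to\infty$ and then $k\to\infty$. The lower limit of the first term in (14) is then at least $\mathbb EH(\hat\pi|R)$. By Cauchy–Schwarz, $\int_0^1\bar u\cdot\kappa\bar u\,dt\ge q'K^{-1}q$. The third term converges by uniform integrability.

Let $\pi$ be $\hat\pi$ with $y$ translated by $\hat q$. By (12), (14) and (15), $\mathbb EF_g(\pi)\le\min F_g$. So $\pi$ is almost surely a minimizer.

Finally, $x_i(1)=y_i(1)+\frac{\vartheta}{1-\vartheta}\bar y(1)$. Let $T$ translate a law by $\frac\vartheta{1-\vartheta}$ times its mean. This is a bi-Lipschitz bijection of $\mathcal P_1$ that preserves regularity and $\mathcal R$. Since $\mu^N$ has bounded expected second moments, we have proved the following.

**Theorem 2.** *Under Assumption S, let $g\in\mathcal G$ and $\mathcal M_g=\{T\pi_1:\pi\text{ minimizes }F_g\}$. Every member of $\mathcal M_g$ is regular and belongs to $\mathcal R$. Moreover, $\mathbb E\inf_{\nu\in\mathcal M_g}W_1(\mu^N,\nu)\to0$.*

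### D. The reachable set

Two points remain. We must exclude the possibility that a sequence of increasingly steep costs approaches a target outside $\mathcal R$. We must also show that every regular member of $\mathcal R$ can be approached, including those for which (5) has nontrivial cases of equality.

**Proposition 3.** *The set $\mathcal R$ is closed in $\mathcal P_1$.*

Let $\nu_k\in\mathcal R$ converge to $\nu=\nu_\infty$. We first show that the conditional laws of the Schrödinger couplings converge. For bounded continuous $\phi$, put $h_k(x)=\int\phi\,d\pi_{\nu_k}^x$ and $v_k(x)=\int y\,d\pi^x_{\nu_k}$, for $k\le\infty$. Weak convergence of the couplings gives $h_k\to h_\infty$ weakly in $L^2(\rho_0)$.

By (4), the sum of the two relative entropies between $\pi_{\nu_k}^x$ and $\pi_{\nu_k}^{\hat x}$ is $(\xi-\hat\xi)\cdot(v_k(x)-v_k(\hat x))$. Pinsker's inequality gives

$$|h_k(x)-h_k(\hat x)|^2\le C\|x-\hat x\|\big(\|v_k(x)\|+\|v_k(\hat x)\|\big).$$

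The integrals $\int\|v_k\|\,d\rho_0$ are bounded. Hence $h_k$ differs from its averages on a partition into cubes of side $\epsilon$ by at most $C\sqrt\epsilon$ in $L^2(\rho_0)$, uniformly in $k$. These averages converge on each cube, so $h_k\to h_\infty$ strongly. Using countably many $\phi$ and a subsequence, we obtain $\pi^x_{\nu_k}\to\pi_\nu^x$ weakly for almost every $x$.

Couple these conditional laws optimally for the distance truncated at one. This gives $(x,y,y_k)$ with $(x,y)\sim\pi_\nu$, $(x,y_k)\sim\pi_{\nu_k}$ and $y_k-y\to0$ in probability. The convergence also holds in $L^1$, because $\nu_k\to\nu$ in $W_1$.

Suppose $\pi=f\pi_\nu\in\mathcal C$ with $f$ bounded. Let $\pi^{(k)}$ be the law of $(x,y_k)$ after reweighting by $f(x,y)$. Then $\pi^{(k)}\in\mathcal C$, $H(\pi^{(k)}|\pi_{\nu_k})\le H(\pi|\pi_\nu)$ and $m(\pi^{(k)})\to m(\pi)$. Passing to the limit proves (5) for this $\pi$. For general $f$ of finite entropy, use the bounded densities

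$$f\wedge j+1-\int(f\wedge j)\,d\pi_\nu^x .$$

They are at most $f+1$ and converge to $f$ as $j\to\infty$. Dominated convergence completes the proof.

**Proposition 4.** *Let $\nu\in\mathcal R$ be regular and let $\epsilon>0$. There is $g\in C_c^\infty(\mathbb R^n)$ such that every minimizer $\pi$ of $F_g$ satisfies $W_1(\pi_1,\nu)<\epsilon$.*

Suppose not, and let $\mathcal K=\{\pi\in\mathcal C:W_1(\pi_1,\nu)\ge\epsilon\}$. We will write $\nu$ as a mixture of terminal laws from $\mathcal K$ without increasing the free energy, and then show that this is impossible.

For $g\in C_c^\infty$, let $\mathcal A_g$ be the set of probability measures $\omega$ on $\mathcal K$ with $\int F_g\,d\omega\le F_g(\pi_\nu)$. It is nonempty by supposition. It is compact because $F\ge0$ has compact sublevel sets.

These sets have the finite intersection property. Indeed, given $g_1,\dots,g_k$, consider

$$\Big\{z\in\mathbb R^k:\ \text{for some }\omega,\ z_j\ge\int F_{g_j}d\omega-F_{g_j}(\pi_\nu)\text{ for all }j\Big\}.$$

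This set is convex, closed by the same compactness, and stable under increasing coordinates. If it missed the origin, strict separation would give a convex combination $g$ of the $g_j$ with $\mathcal A_g$ empty.

Thus some $\omega$ belongs to every $\mathcal A_g$. Taking $g=0$, and then arbitrary real multiples of each $g$, gives

$$\int F\,d\omega\le F(\pi_\nu),\qquad \int\pi_1\,\omega(d\pi)=\nu . \tag{16}$$

The barycenter $\bar\pi=\int\pi\,\omega(d\pi)$ is a coupling of $\rho_0$ and $\nu$. Since $\pi_\nu$ minimizes $H(\cdot|R)$ over this convex set of couplings, Csiszár's inequality [18, Theorem 2.2] gives

$$H(\bar\pi|R)\ge H(\bar\pi|\pi_\nu)+H(\pi_\nu|R).$$

Add $\int H(\pi|\bar\pi)\,d\omega$ to both sides. By the chain rule, this becomes $\int H(\pi|R)\,d\omega\ge\int H(\pi|\pi_\nu)\,d\omega+H(\pi_\nu|R)$. All terms are finite by (12) and (16). The vector $d$ in (5) has $\omega$-mean zero, so

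$$0\ge\int F\,d\omega-F(\pi_\nu)\ge\int\Big[H(\pi|\pi_\nu)-\tfrac12d'\Gamma d\Big]\omega(d\pi).$$

The integrand is nonnegative by (5). Hence $\omega$-almost every $\pi$ minimizes it. Proposition 1 and (4) then give

$$\pi^x(dy)=e^{(\xi+\theta)\cdot y-\psi(\xi+\theta)}\sigma(dy),\qquad\theta=\Gamma d,$$

with $\psi(\xi+\theta)$ finite for almost every $x$.

Let $\varrho$ be the law of $\xi$, and let $\lambda$ be the law of $\theta$ under $\omega$. The second relation in (16) says that the measures $e^{-\psi}(\varrho*\lambda)$ and $e^{-\psi}\varrho$ have equal, finite Laplace transforms at $\sigma$-almost every $y$. Since $\nu$ has a density, these points form a set of positive Lebesgue measure. Both transforms are analytic in the interior of its convex hull, so they agree there. The two measures are therefore equal, and $\varrho*\lambda=\varrho$.

The characteristic function of $\lambda$ thus equals one near the origin, so $\lambda=\delta_0$. Hence $\omega$ is concentrated at $\pi_\nu$, which is not in $\mathcal K$. This contradiction proves the proposition.

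We can now solve Problem 1. Theorem 2 bounds the error of every cost from below by the distance from $\rho_1$ to the regular members of $\mathcal R$. Proposition 4, applied to $T^{-1}\nu$, and Theorem 2 show that each such member $\nu$ is reachable. Proposition 3 shows that every reachable law lies in $\mathcal R$.

If $\Gamma\le0$, then (5) always holds, and regular laws are dense in $\mathcal P_1$. For the converse, take $\Omega>0$ and the coupling with conditional laws $\mathcal N(\Omega\xi,\Omega)$. It has the form (4), with $\sigma=\mathcal N(0,\Omega)$, and its $y$-marginal $\nu_\Omega$ is regular. The least entropy needed to move its mean by $d$ is $\frac12d'\Omega^{-1}d$, attained by translation. Thus

$$\nu_\Omega\in\mathcal R\iff\Omega^{-1}\ge\Gamma. \tag{17}$$

This fails for large $\Omega$ whenever $\Gamma$ has a positive eigenvalue. Since $\Gamma\le0$ is equivalent to $K\le M$, we have obtained our main result.

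**Theorem 3.** *Let Assumption S hold and let $\vartheta<1$. For the open-loop equilibria of (1)–(2), with costs in $\mathcal G$, the following statements hold.*

*(i) For every $\rho_1\in\mathcal P_1$,*
$$\operatorname{err}(\rho_1)=\inf\{W_1(\nu,\rho_1):\ \nu\text{ is regular and satisfies (5)}\}.$$
*The value is unchanged if $\limsup$ is replaced by $\liminf$ in Problem 1.*

*(ii) Every reachable law satisfies (5). A regular law is reachable if and only if it satisfies (5).*

*(iii) All laws in $\mathcal P_1$ are reachable if and only if $(1-\vartheta)\bar M\le M$.*

## IV. Sub-Gaussian bound and zero-noise limit

Suppose $\Gamma>0$. This is the case, for example, when $\vartheta=0$ and $\bar A$ is a positive multiple of the identity. Write $\bar x_\nu$ for the mean of $\nu$, and define

$$\Lambda(\theta)=\int\log\Big(\int e^{\theta\cdot(y-\bar x_\nu)}\pi_\nu^x(dy)\Big)\rho_0(dx).$$

The Gibbs variational formula, applied conditionally on $x$, gives $\Lambda(\theta)=\sup_{\pi\in\mathcal C}\{\theta\cdot d-H(\pi|\pi_\nu)\}$. As in the duality of Bobkov and Götze [19], it follows that (5) is equivalent to

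$$\Lambda(\theta)\le\tfrac12\theta'\Gamma^{-1}\theta\qquad\text{for all }\theta. \tag{18}$$

When $\rho_0$ is a point mass, $\pi_\nu^x=\nu$. Then (18) says exactly that $\nu$ is sub-Gaussian with covariance proxy $\Gamma^{-1}$.

For general $\rho_0$, we derive a bound on the covariance. Let $\nu\in\mathcal M_g$, and center it. By (13), $\psi$ is smooth with bounded Hessian, and $\Lambda(\theta)=\mathbb E\psi(\xi+\theta)-\mathbb E\psi(\xi)$. Expanding (18) at the origin gives

$$\mathbb E\operatorname{Cov}(y\mid x)\le\Gamma^{-1}.$$

To bound the conditional mean $v=\nabla\psi(\xi)$, use convexity, Jensen's inequality and (18). For every $\theta$,

$$\psi(\xi)+v\cdot(\theta-\xi)\le\psi(\theta)\le\mathbb E\psi(\xi)+\tfrac12\theta'\Gamma^{-1}\theta .$$

Choose $\theta=\Gamma v$ and take expectations. This gives $\frac12\mathbb E\,v'\Gamma v\le\mathbb E\,v\cdot\xi$, and so $\mathbb E\,v'\Gamma v\le4\,\mathbb E\,\xi'\Gamma^{-1}\xi$ by Cauchy–Schwarz. With $\Xi=\operatorname{Cov}(\xi)$, the covariance $\Sigma_1$ of $\nu$ therefore satisfies

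$$\operatorname{tr}(\Gamma\Sigma_1)\le n+4\operatorname{tr}(\Gamma^{-1}\Xi).$$

Every reachable law is a limit of members of the sets $\mathcal M_g$, so it obeys the same bound by Fatou's lemma.

Both constants are optimal. The term $n$ is attained when $\rho_0$ is a point mass and $\nu=\mathcal N(0,\Gamma^{-1})$. For the factor $4$, let $n=1$ and let $\xi=\pm s$ with equal probabilities. Choose $\beta,c>0$ with $c+\beta/2<1/\Gamma$, and take $\sigma=\frac12\mathcal N(\beta s,c)+\frac12\mathcal N(-\beta s,c)$ in (4). Then

$$\Lambda(\theta)=\frac c2\theta^2+\frac12\log\Big(1+\frac{\sinh^2(\beta s\theta)}{\cosh^2(\beta s^2)}\Big).$$

Let $s\to\infty$. On $|\theta|\le s/2$, the last term is $o(1)\theta^2$ uniformly. Elsewhere it is at most

$$\beta s(|\theta|-s)_++\tfrac12\log2\le(\beta/4+o(1))\theta^2 .$$

So (18) holds for large $s$, while $\Sigma_1\ge\psi'(s)^2\ge(1-o(1))\beta^2s^2$. We may take $\beta$ arbitrarily close to $2/\Gamma$.

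If the noise in (1) is $\sqrt\epsilon\,B\,dw_i$, divide states and controls by $\sqrt\epsilon$ and costs by $\epsilon$. This returns us to the case above and gives the following.

**Theorem 4.** *Let Assumption S hold and let $\Gamma>0$. A regular law is reachable for (1) if and only if it satisfies (18). At noise intensity $\epsilon>0$, the covariance $\Sigma_1$ of every reachable law satisfies*

$$\operatorname{tr}(\Gamma\Sigma_1)\le\epsilon n+4\operatorname{tr}(\Gamma^{-1}\Xi).$$

*Neither $n$ nor $4$ can be lowered in general.*

In particular, if the agents start together, all reachable laws have variance $O(\epsilon)$ as the noise vanishes.

## V. Gaussian case

Let $\rho_0=\mathcal N(0,\Sigma_0)$ and $\rho_1=\mathcal N(m_1,\Sigma_1)$ be nondegenerate. Then $\rho_1$ is a translate of $\nu_\Omega$, where $\Omega+\Omega\Xi\Omega=\Sigma_1$, that is,

$$\Omega=\Xi^{-1/2}\Big[\big(\tfrac14I+\Xi^{1/2}\Sigma_1\Xi^{1/2}\big)^{1/2}-\tfrac12I\Big]\Xi^{-1/2}.$$

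The quadratic terminal cost of [1] has Hessian $\Pi=\Omega^{-1}-M^{-1}$, denoted there by $\Pi(1)$. Condition (17) becomes $\Pi+K^{-1}\ge0$.

Quadratic costs lie outside $\mathcal G$, so one might hope that this cost escapes the barrier. Suppose that $\Pi+K^{-1}$ has a negative eigenvalue and that $g(y)=\frac12y'\Pi y+l\cdot y$ admits an equilibrium. Condition (8) is still necessary. Averaging (6) and (8) over the agents gives

$$\big(I+\Pi K_N(t)\big)\bar p(t)=\Pi\bar y(t)+l,\qquad K_N(t)=\int_t^1b\kappa Db'\,ds .$$

The eigenvalues of $I+\Pi K_N(t)$ are real and continuous in $t$. They equal one at $t=1$. For large $N$, one of them is negative at $t=0$, since $K_N(0)\to K$.

At some $t_*\in(0,1)$ the matrix therefore has a left null vector $e\neq0$. Necessarily $e'\Pi\ne0$, and $e'\Pi\bar y(t_*)$ is almost surely constant. But under controls of finite energy, the law of $\bar y(t_*)$ is absolutely continuous with respect to its uncontrolled law, which is a nondegenerate Gaussian. This is a contradiction.

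**Theorem 5.** *Under Assumption S, with nondegenerate Gaussian marginals, $\rho_1$ is reachable if and only if $\Pi+K^{-1}\ge0$. If this fails, then for all large $N$ no quadratic cost $g$ with Hessian $\Pi$ admits an open-loop Nash equilibrium.*

## VI. Uniqueness of the mean-field equilibrium

We now drop Assumption S and return to the equilibrium notion of [1]. Consider a terminal cost

$$g(x-\vartheta\bar x_\mu)+l\cdot x,\qquad\vartheta\le1, \tag{19}$$

where $g$ is any Borel function with values in $(-\infty,\infty]$. For a fixed flow $\mu$, the optimal response is the Doob transform used in [1]: for each initial state, the uncontrolled path law is weighted by the exponential of minus the terminal cost. An equilibrium is a flow that is reproduced by this response, with finite energy.

Put $z=\int_0^1\Phi(1,t)\bar A\bar x_{\mu(t)}dt$. The weighting does not change the law of the driving path given $x(0)$ and $x(1)$. Gaussian conditioning therefore gives $\mathbb Eu(t)=b(t)'p$, where $p=M^{-1}(\mathbb Ex(1)-z)$. In equilibrium,

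$$\bar x_{\mu(1)}=z+Mp=\bar Mp .$$

So $y=x(1)-\vartheta\bar x_{\mu(1)}$ satisfies

$$\operatorname{Law}(y\mid x(0)=x)\propto e^{-g(y)-l\cdot y+M^{-1}(K-M)p\cdot y}R^x,\qquad\mathbb Ey=Kp. \tag{20}$$

Conversely, a solution $p$ of (20) whose response has finite energy determines an equilibrium, through the mean flow driven by $b'p$.

Suppose two solutions differ by $\Delta$. Their conditional laws differ by an exponential tilt with parameter $\theta=M^{-1}(K-M)\Delta$, and their means differ by $d=K\Delta$. If $\theta=0$, the laws coincide, so $d=0$ and $\Delta=0$. Otherwise $\theta\cdot d>0$, because tilting a density strictly increases its mean in the direction of the tilt.

For $\vartheta=1$ this inequality is impossible, since $K=0$. For $\vartheta<1$ we have $\theta=\Gamma d$, so it is impossible when $\Gamma+\Gamma'\le0$.

Now suppose that $\vartheta<1$ and $d'\Gamma d>0$ for some $d$. Let $\Omega$ be $dd'/(d'\Gamma d)$ plus the orthogonal projection onto $(\Gamma d)^\perp$. Then $\Omega>0$ and $\Omega\Gamma d=d$. For $g(y)=\frac12y'(\Omega^{-1}-M^{-1})y$ and $l=0$, condition (20) reads $\Omega\Gamma Kp=Kp$. It has a whole line of solutions, and $p=0$ gives the terminal law $\nu_\Omega$.

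No other cost with this $\vartheta$ does better for that target. An equilibrium ending at $\nu_\Omega$ must have $p=0$. Uniqueness in (4) then forces $g(y)+l\cdot y$ to equal the same quadratic almost everywhere, up to a constant. This answers the question of [1].

**Theorem 6.** *Let $M$ and $\bar M$ be invertible. For $\vartheta=1$, every cost (19), including the one constructed in [1], has at most one mean-field equilibrium. For a given $\vartheta<1$, the same is true of all costs (19) if and only if $\Gamma+\Gamma'\le0$. If this fails, there is a regular target such that every cost (19) producing it also has equilibria with arbitrarily distant terminal means.*

**Remark.** Under Assumption S and with $\vartheta<1$, every minimizer of $F_g$ solves (20) with $l=0$, by (13). The members of $\mathcal M_g$ are therefore terminal laws of mean-field equilibria. Hence the lower bound in Theorem 3(i) also holds for the worst mean-field equilibrium of each $g\in\mathcal G$.

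## VII. Example

Let scalar agents start at the origin and follow

$$dx_i=\frac a{N-1}\sum_{j\ne i}(x_j-x_i)\,dt+u_i\,dt+dw_i,\qquad a>0 .$$

Here $M=(1-e^{-2a})/(2a)$ and $\bar M=(1-e^{-a})/a$.

### A. Population-blind costs

For $\vartheta=0$,

$$\Gamma^{-1}=\tau^2,\qquad\tau^2=\frac{1+e^{-a}}a .$$

By Theorem 4, a Gaussian target is reachable exactly when its variance is at most $\tau^2$. The uniform law on $[-L,L]$ is reachable exactly when $L\le\sqrt3\,\tau$, since $\sinh s/s\le e^{s^2/6}$ with equality to second order. No Laplace distribution is reachable, however small its variance.

We can also compute the optimal error in splitting the population into two equal groups:

$$\operatorname{err}\big(\tfrac12\delta_{-L}+\tfrac12\delta_L\big)=(L-\tau)_+ .$$

For the lower bound, every $\nu\in\mathcal R$ has variance at most $\tau^2$. The 1-Lipschitz function $|y-\bar x_\nu|$ thus has mean at most $\tau$ under $\nu$ and at least $L$ under the target. For the upper bound, the law $\frac12\mathcal N(-r,c)+\frac12\mathcal N(r,c)$ satisfies (18) whenever $r^2+c\le\tau^2$. Let $c\to0$ and $r\to\min(L,\tau)$.

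### B. Costs that depend on the mean

By Theorem 3(iii), a weight $\vartheta<1$ makes every target reachable if and only if

$$\vartheta\ge\frac{1-e^{-a}}2 .$$

Subtracting half of the population mean therefore suffices at every attraction rate. In the numerical example of [1], where $A=1$ and $\bar A=-2$, one has $\bar M=1<M$, so the barrier does not arise there.

## VIII. Conclusion

For symmetrically coupled linear agents, we have characterized the regular distributions that exact open-loop equilibria can approach under costs in $\mathcal G$. The onto property of [1] survives in this approximate sense for population-blind costs exactly when $\bar M\le M$. When $\bar M>M$, the reachable laws obey a sharp conditional sub-Gaussian bound. Closed-loop equilibria, costs that vary with $N$, and the finite-agent game without Assumption S are not covered by our arguments.
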